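# Group Closure Pursuit for Variable Selection below the Noise Level

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how weak a group of regression coefficients can be and still be selected correctly. Lozano, Świrszcz and Abe proved that Group-OMP finds the true groups under an exact recovery condition on the design, provided that each has norm of order at least $\sigma\sqrt{d\ln d}$, where $d$ is the number of variables. For $J$ groups of size at most $q$, later analyses bring such requirements down to $\sigma\sqrt{q+\ln J}$. We give a randomized polynomial-time greedy procedure which, under the same conditions on the design and with known noise level, needs only

$$\sigma\big((q\ln J)^{1/4}+\sqrt{\ln J}\big),$$

whatever the number of true groups. This order is minimax optimal. The $l_\infty$ bound on the estimated coefficients is retained. We also prove that neither Group-OMP nor the Group Lasso attains this order, however they are tuned.

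## 1 Introduction

In many regression problems the variables come in groups, such as the levels of a factor or the basis functions of an additive component, and one wants to know which groups matter. Estimating the $q$ coefficients of an orthonormalized group incurs an error of about $\sigma\sqrt q$. Deciding whether they all vanish can be much easier. We ask whether this advantage survives when the groups are correlated and the selection must be computationally efficient.

Lozano, Świrszcz and Abe [10] introduced Group Orthogonal Matching Pursuit (Group-OMP) and extended to it the results of Tropp [16] and Zhang [19]; see also [6] for the noiseless case. Their main result, Theorem 3 of [10], assumes that the true groups have exact recovery constant $\mu<1$ and smallest Gram eigenvalue $\rho>0$. It guarantees correct selection when every true group has norm of order at least $\sigma\sqrt{d\ln d}/(\rho(1-\mu))$. Inserting a chi-square tail bound into their argument improves this to

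$$\frac{\sigma\sqrt{q+\ln J}}{\rho(1-\mu)}.\tag{1}$$

Other work treats Group-OMP under block coherence [3] or restricted isometry [8, 17], forward-backward selection [15], and the Group Lasso [2, 9, 18]. The finite-sample guarantees in this literature compare the coefficients with the length of a noise vector, so they too require order at least $\sigma\sqrt q$. For mutually orthogonal groups, however, the optimal order is known to be $\sigma((q\ln J)^{1/4}+\sqrt{\ln J})$ [4, 7]. We know of no earlier result that reaches it under the exact recovery condition alone.

This paper shows that the conditions of [10] are enough. Our procedure, Group Closure Pursuit (*Group-CP*), selects the true groups once their norms exceed an absolute constant times

$$\frac{\sigma}{\rho}\left(\frac{(q\ln J)^{1/4}}{(1-\mu)^{3/4}}+\frac{\sqrt{\ln J}}{1-\mu}\right).\tag{2}$$

Up to a constant, (2) never exceeds (1). For $q\ge\ln J$ it is smaller by a factor of order at least $(q/\ln J)^{1/4}$.

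The difficulty is adaptivity. One can subtract the expected noise energy from each squared correlation, but the projection defining the residual depends on the same noise. With $m$ true groups, a union bound over the possible projections replaces $\ln J$ by $m+\ln J$, while splitting the data evenly among the steps multiplies $\sigma^2$ by $m$. Our main observation is that any set of true groups can be enlarged, *using only the design*, to a set of true groups whose own exact recovery constant is at most 2. With such sets the pursuit advances geometrically from round to round, independently of $m$. Fresh noise in every round then becomes affordable.

Several ingredients are borrowed. The update is a rescaled step in the direction of group least angle regression [5, 18]. Independent copies of a Gaussian observation are produced as in [11, 13]. Estimating a slowly changing quantity through its increments follows [14], and the rounding in Lemma 2 is in the style of [12].

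Section 2 presents the procedure and Section 3 proves its consistency. Section 4 contains the lower bounds, and Section 5 discusses limitations.

## 2 Group Closure Pursuit

Let $y=f+\nu$, where $f=X\bar\beta$, the design $X\in\mathbb R^{n\times d}$ is fixed, and $\nu\sim N(0,\sigma^2I)$. The columns form disjoint groups $X_1,\dots,X_J$ of sizes $d_j\le q$. As in [10], $X_j^*X_j=I$, where $^*$ denotes transposition. For a set $A$ of groups, $X_A$ is the corresponding submatrix, $X_A^+$ its pseudoinverse, $P_A$ the orthogonal projection onto its span, and $P_A^\perp=I-P_A$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|a\|_{2,1}=\sum_i\|a_i\|$ for a vector with blocks $a_i$.

The procedure takes a number $\mu\in[0,1)$ and precisions $\epsilon_1,\dots,\epsilon_J>0$. In the main result these are all equal. Put

$$\alpha=\frac{1-\mu}{12},\qquad Z_j=\frac{X_j}{\epsilon_j},\qquad c_j(z)=\|Z_j^*z\|,\qquad \epsilon_{\min}=\min_j\epsilon_j .$$

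**Independent copies.** Draw $\xi\sim N(0,\sigma^2I)$ and let $y_0=y+\xi$ and $y'=y-\xi$. These are independent $N(f,2\sigma^2I)$ vectors. Let $K$ be the least integer with

$$(1+\alpha)^K\ge\alpha^{-1/2}\big(1+\|y_0\|/\epsilon_{\min}\big),\tag{3}$$

and set

$$u_k=(1+\alpha)^{k-K},\qquad \sigma_k^2=\frac{3\sigma^2}{\alpha u_k},\qquad\text{so that}\quad\sum_{k=1}^Ku_k\le\frac{1+\alpha}{\alpha}\le\frac{13}{12\alpha}.\tag{4}$$

For $\sigma>0$, (4) gives $2\sigma^2\sum_{k=1}^K\sigma_k^{-2}\le1$. By Cauchy–Schwarz, the matrix $\operatorname{diag}(\sigma_1^2,\dots,\sigma_K^2)-2\sigma^2\mathbf 1\mathbf 1^*$ is therefore positive semidefinite. Draw fresh centered Gaussian vectors $\xi_1,\dots,\xi_K$ whose joint covariance is this matrix tensored with $I_n$, and put $y_k=y'+\xi_k$. Given $y_0$, the vectors $y_1,\dots,y_K$ are independent, with $y_k\sim N(f,\sigma_k^2I)$.

**Closure.** The operation $\mathrm{Close}(A)$ repeats the following steps, which do not involve $y$.

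1. For each $j\notin A$, find a unit vector $v_j$ at which $\|Z_A^+Z_jv\|_{2,1}$ is at least half its maximum over unit vectors $v$. Lemma 2 shows how.
2. If all the values found are at most 1, return $A$.
3. Otherwise take $a=Z_A^+Z_jv_j$ with $\|a\|_{2,1}>1$. Let $\theta_i=a_i/\|a_i\|$ for $i\in A$, with $\theta_i=0$ if $a_i=0$, and let $z=(Z_A^+)^*\theta$. Add to $A$ a group $l\notin A$ maximizing $c_l(z)$.

Figure 1 gives the full procedure. It starts from a strongly attenuated signal and gradually amplifies the part not yet explained. A group enters when its estimated squared correlation approaches 1.

> **Input:** $X$, $y$, $\sigma$, $\mu$ and $\epsilon_1,\dots,\epsilon_J$.
>
> **Output:** The groups $\hat S=A_K$, and the least squares coefficients $\hat\beta$ of $y$ on these groups.
>
> **Initialization:** Construct $y_1,\dots,y_K$. Set $A_0=\emptyset$, $U_0=u_0I$, and $s_{0,j}=0$ for all $j$.
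>
> **For** $k=1,\dots,K$
>
> - $U_k=(I+\alpha P^\perp_{A_{k-1}})U_{k-1}$.
> - For all $j$, let $\Delta_{k,j}=U_k^*Z_jZ_j^*U_k-U_{k-1}^*Z_jZ_j^*U_{k-1}$.
> - For all $j$, let $s_{k,j}=s_{k-1,j}+y_k^*\Delta_{k,j}y_k-\sigma_k^2\operatorname{tr}\Delta_{k,j}$.
> - $A_k=\mathrm{Close}\big(A_{k-1}\cup\{j:s_{k,j}>1-9\alpha\}\big)$.
>
> **End**

Figure 1: Method *Group-CP*

The closure steps add at most $J$ groups in total. The number of arithmetic operations is thus polynomial in $n$, $d$, $1/(1-\mu)$ and $\ln(2+\|y_0\|/\epsilon_{\min})$.

## 3 Consistency Results

### 3.1 Notation

Let $S=\{j:\bar\beta_j\ne0\}$. We call the groups in $S$ good and the others bad. Let $d_S=\sum_{j\in S}d_j$, and let $\rho$ be the smallest eigenvalue of $X_S^*X_S$. When $X_A$ has independent columns, define

$$\mu_X(A)=\max_{j\notin A}\ \max_{\|v\|=1}\|X_A^+X_jv\|_{2,1},$$

with value 0 if $A$ or its complement is empty. An operator norm from $\|\cdot\|_{2,1}$ to $\|\cdot\|_{2,1}$ is attained on a single block, so $\mu_X(S)$ is exactly the constant $\mu_X(\mathcal G_{\rm good})$ of [10]. Define $\mu_Z(A)$ in the same way from the $Z_j$. If the precisions are equal, then $\mu_Z=\mu_X$.

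Write $r_k=U_kf$. We call round $k\in\{0,\dots,K\}$ *accurate* if

$$|s_{k,j}-c_j(r_k)^2|\le3\alpha\quad\text{for all }j.$$

### 3.2 The Noiseless Case

The first theorem is deterministic. It settles the noiseless case, and it reduces the noisy case to showing that every round is accurate.

**Theorem 1.** *Assume $\rho>0$ and $\mu_Z(S)\le\mu<1$. If rounds $0,\dots,k$ are accurate, then:*

*(a) $A_k\subset S$ and $\mu_Z(A_k)\le2$;*

*(b) $c_j(r_k)\le1$ for $j\in A_k$, and $c_j(r_k)\le1-3\alpha$ for $j\notin A_k$;*

*(c) $c_j(P_{A_k}^\perp r_k)<3$ for all $j$;*

*(d) if $k<K$, then $c_j(r_{k+1})\le1$ for all $j$.*

*If all rounds are accurate and $R=S\setminus\hat S$ is nonempty, then*

$$\sum_{j\in R}\|\bar\beta_j\|^2<\frac9{\rho^2}\sum_{j\in R}\epsilon_j^2.\tag{5}$$

*Proof of Theorem 1.* We use three lemmas. The first is the duality behind Theorem 1 of [10].

**Lemma 1.** *If $X_A$ has independent columns, $j\notin A$ and $z\in\mathbb R^n$, then $c_j(P_Az)\le\mu_Z(A)\max_{i\in A}c_i(z)$.*

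*Proof of Lemma 1.* For every unit vector $v$,

$$\langle Z_jv,P_Az\rangle=\langle Z_A^+Z_jv,Z_A^*z\rangle\le\|Z_A^+Z_jv\|_{2,1}\max_{i\in A}c_i(z).\qquad\square$$

**Lemma 2.** *Given a matrix $B$ with row blocks $B_i$, one can find in deterministic polynomial time a unit vector $v$ with $\|Bv\|_{2,1}\ge\frac12\max_{\|w\|=1}\|Bw\|_{2,1}$.*

*Proof of Lemma 2.* Denote the maximum by $\omega$. The function $\phi(W)=\sum_i\sqrt{\operatorname{tr}(B_iWB_i^*)}$ is concave on $\{W\succeq0:\operatorname{tr}W=1\}$, and $\phi(ww^*)=\|Bw\|_{2,1}$. Semidefinite programming therefore gives a feasible $W$ with $\phi(W)\ge0.9\,\omega$.

Write $W=\sum_lw_lw_l^*$ with orthogonal $w_l$, and let $v=\sum_l\pm w_l$ with four-wise independent uniform signs. Then $\|v\|=1$. Fix $i$, let $Y=\|B_iv\|$, and let $G$ be the Gram matrix of the vectors $B_iw_l$. We have

$$\mathbb EY^2=\operatorname{tr}G=\operatorname{tr}(B_iWB_i^*),\qquad \mathbb EY^4=(\operatorname{tr}G)^2+2\sum_{l\ne l'}G_{ll'}^2\le3(\operatorname{tr}G)^2.$$

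Hölder's inequality $\mathbb EY^2\le(\mathbb EY)^{2/3}(\mathbb EY^4)^{1/3}$ gives $\mathbb EY\ge\sqrt{\operatorname{tr}G/3}$. Summing over $i$,

$$\mathbb E\|Bv\|_{2,1}\ge0.9\,\omega/\sqrt3\ge\omega/2.$$

Four-wise independent signs can be realized on an explicit sample space of polynomial size [1], so we can try all its points. $\square$

**Lemma 3.** *If $A\subset S$, then $A'=\mathrm{Close}(A)$ satisfies $A\subset A'\subset S$ and $\mu_Z(A')\le2$.*

*Proof of Lemma 3.* Consider Step 3 when the current set $A$ lies in $S$. The columns of $Z_A$ are independent, so $Z_A^*z=\theta$ and $c_i(z)\le1$ for $i\in A$. For the group $j$ used in that step,

$$c_j(z)\ge\langle Z_jv_j,z\rangle=\langle a,\theta\rangle=\|a\|_{2,1}>1.$$

Hence the added group maximizes $c_l(z)$ over all groups, and this maximum is positive.

Now $z$ lies in the span of $X_A$, so $z=P_Sz$. By Lemma 1 applied to $S$, every bad group $l$ has $c_l(z)\le\mu\max_{i\in S}c_i(z)$. As $\mu<1$, the added group is good.

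The operation thus stays inside $S$ and terminates. On termination, Steps 1 and 2 give $\mu_Z(A')\le2$. $\square$

We return to the theorem and first derive (c) and (d) from (a) and (b). For $j\in A_k$ we have $Z_j^*P_{A_k}^\perp=0$. For $j\notin A_k$, Lemma 1 gives

$$c_j(P_{A_k}^\perp r_k)\le c_j(r_k)+c_j(P_{A_k}r_k)\le1-3\alpha+2<3.$$

This proves (c). Since $r_{k+1}=r_k+\alpha P_{A_k}^\perp r_k$, the correlation $c_j$ is unchanged for $j\in A_k$ and grows by at most $3\alpha$ otherwise. Together with (b), this proves (d).

We prove (a) and (b) by induction. For $k=0$, we have $A_0=\emptyset$, and accuracy gives $c_j(r_0)\le\sqrt{3\alpha}\le\frac12\le1-3\alpha$.

Let $k\ge1$. By (d) for $k-1$, we have $c_j(r_k)\le1$ for all $j$. The sets $A_0,\dots,A_{k-1}$ lie in $S$, so $r_k$ lies in the span of $X_S$. For a bad group $j$, Lemma 1 gives $c_j(r_k)\le\mu$, and hence

$$s_{k,j}\le\mu^2+3\alpha\le\mu+3\alpha=1-9\alpha.$$

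No bad group passes the threshold, and Lemma 3 yields (a). Any $j\notin A_k$ has $s_{k,j}\le1-9\alpha$, so $c_j(r_k)^2\le1-6\alpha\le(1-3\alpha)^2$. This yields (b).

It remains to prove (5). The sets $A_k$ increase to $\hat S$, so $P_{\hat S}^\perp(I+\alpha P_{A_k}^\perp)=(1+\alpha)P_{\hat S}^\perp$ for every $k$. Since $u_0(1+\alpha)^K=1$,

$$P_{\hat S}^\perp r_K=P_{\hat S}^\perp f=P_{\hat S}^\perp X_R\bar\beta_R.$$

By (c), $\|X_R^*P_{\hat S}^\perp X_R\bar\beta_R\|^2<9\sum_{j\in R}\epsilon_j^2$. Finally, every vector $x$ satisfies

$$\|P_{\hat S}^\perp X_Rx\|^2=\min_{x'}\|X_Rx-X_{\hat S}x'\|^2\ge\rho\|x\|^2.$$

Thus $X_R^*P_{\hat S}^\perp X_R\succeq\rho I$, and (5) follows. $\square$

**Corollary 1.** *Assume $\rho>0$, $\mu_Z(S)\le\mu<1$ and $\sigma=0$. If $\|\bar\beta_j\|\ge3\epsilon_j/\rho$ for all $j\in S$, then $\hat S=S$.*

Indeed, every $y_k$ then equals $f$, so the scores telescope to $s_{k,j}=c_j(r_k)^2-c_j(r_0)^2$. By (3), $c_j(r_0)^2\le\alpha$. All rounds are therefore accurate, and (5) rules out $R\ne\emptyset$.

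The closure is used because subsets of $S$ need not inherit the exact recovery condition. Without it, one round could change the correlation of an unselected group by an amount that grows with $|S|$.

### 3.3 The Noisy Case

For $\eta\in(0,1/2)$, put $L=\ln(3J/\eta)$ and

$$\psi(p)=\sigma\max\left\{\frac{23\,(pL)^{1/4}}{(1-\mu)^{3/4}},\ \frac{245\sqrt L}{1-\mu}\right\}.$$

Probabilities refer to the noise and to the randomization of the procedure. The next theorem makes no assumption on the size of the coefficients. Its proof closes this section.

**Theorem 2.** *Assume $\rho>0$, $\mu_Z(S)\le\mu<1$, and $\epsilon_j\ge\psi(d_j)$ for all $j$. With probability at least $1-2\eta$, the output of* Group-CP *satisfies:*

*(C1) $\hat S\subset S$.*

*(C2) Either $\hat S=S$ or (5) holds.*

*(C3) $\|X_S^+y-\bar\beta_S\|_\infty\le\sigma\sqrt{2\ln(2d_S/\eta)/\rho}$.*

*(C4) If all precisions equal $\epsilon$, then $|S\setminus\hat S|\le2\,\big|\{j\in S:\|\bar\beta_j\|<\sqrt{18}\,\epsilon/\rho\}\big|$.*

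With equal precisions, (C1)–(C3) give our main result.

**Theorem 3.** *Assume $\rho>0$ and $\mu_X(S)\le\mu<1$. Run* Group-CP *with all precisions equal to some $\epsilon\ge\psi(q)$. If*

$$\min_{j\in S}\|\bar\beta_j\|\ge3\epsilon/\rho,$$

*then with probability at least $1-2\eta$,*

$$\hat S=S\qquad\text{and}\qquad\|\hat\beta-\bar\beta\|_\infty\le\sigma\sqrt{2\ln(2d_S/\eta)/\rho}.$$

The conditions on the design and the conclusions are those of Theorem 3 in [10].¹ The difference is that $\psi(q)$ replaces $\sigma\sqrt{2d\ln(2d/\eta)}/(1-\mu)$.² No bound is needed on $|S|$, on the largest eigenvalue, or on the correlations among bad groups.

Theorem 2 also provides a selection rule that accounts for group size, a direction proposed in [10]. With $\epsilon_j=\psi(d_j)$, each good group needs only norm $3\psi(d_j)/\rho$, which depends on its own size. In that case the exact recovery condition is the weighted one, $\mu_Z(S)\le\mu$.

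*Proof of Theorem 2.* We need a standard bound for Gaussian quadratic forms.

**Lemma 4.** *Let $g\sim N(0,I)$, let $h$ be a vector, and let $H$ be symmetric with $|t|\,\|H\|\le1/4$. Then*

$$\ln\mathbb E\exp\big(t(g^*Hg-\operatorname{tr}H+\langle h,g\rangle)\big)\le t^2\big(2\|H\|_F^2+\|h\|^2\big).$$

*Proof of Lemma 4.* Work in an eigenbasis of $H$, and let $x_i\in[-\frac12,\frac12]$ be the eigenvalues of $2tH$. The left side equals

$$\sum_i\left(\frac{-\ln(1-x_i)-x_i}2+\frac{t^2h_i^2}{2(1-x_i)}\right).$$

On this interval, $-\ln(1-x)-x\le x^2$ and $2(1-x)\ge1$. $\square$

**Step 1: the initial round.** For $f\ne0$, the variable $\langle y_0,f\rangle/\|f\|$ has law $N(\|f\|,2\sigma^2)$. So, with probability at least $1-e^{-L}$,

$$\|f\|\le\|y_0\|+2\sigma\sqrt L\le\|y_0\|+\epsilon_{\min}.$$

For $f=0$ this always holds. By (3), it implies

$$c_j(r_0)^2\le u_0^2\|f\|^2/\epsilon_{\min}^2\le\alpha\quad\text{for all }j.\tag{6}$$

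In Steps 2 and 3 we condition on such a $y_0$, which fixes $K$, $u_k$ and $\sigma_k$.

**Step 2: one increment.** Let $\mathcal F_k$ be the $\sigma$-field generated by $y_0,\dots,y_k$, and let $E_k\in\mathcal F_k$ be the event that rounds $0,\dots,k$ are accurate. Fix $j$ and write $\tau=\sigma/\epsilon_j$ and $\Delta_k=\Delta_{k,j}$.

The matrices $U_k$ and $\Delta_k$ are $\mathcal F_{k-1}$-measurable. Moreover $y_k=f+\sigma_kg_k$, where $g_k$ is standard Gaussian and independent of $\mathcal F_{k-1}$. Since $f^*\Delta_kf=c_j(r_k)^2-c_j(r_{k-1})^2$,

$$s_{k,j}-c_j(r_k)^2=-c_j(r_0)^2+\sum_{l=1}^k\zeta_l,\tag{7}$$

where

$$\zeta_k=g_k^*H_kg_k-\operatorname{tr}H_k+\langle h_k,g_k\rangle,\qquad H_k=\sigma_k^2\Delta_k,\qquad h_k=2\sigma_k\Delta_kf.$$

Put $D_k=U_k^*Z_j$. From $\|U_k\|\le u_k$ and $D_k-D_{k-1}=\alpha U_{k-1}^*P_{A_{k-1}}^\perp Z_j$ we obtain

$$\|D_{k-1}\|,\ \|D_k\|\le u_k/\epsilon_j,\qquad\|D_k-D_{k-1}\|\le\alpha u_k/\epsilon_j.$$

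In the identity

$$\Delta_k=(D_k-D_{k-1})D_k^*+D_{k-1}(D_k-D_{k-1})^*,\tag{8}$$

each term has rank at most $d_j$ and norm at most $\alpha u_k^2/\epsilon_j^2$. With (4), this gives

$$\|H_k\|\le6\tau^2u_k,\qquad\|H_k\|_F\le6\tau^2u_k\sqrt{d_j}.\tag{9}$$

On $E_{k-1}$, parts (d) and (c) of Theorem 1 give

$$\|D_k^*f\|=c_j(r_k)\le1,\qquad\|(D_k-D_{k-1})^*f\|=\alpha\,c_j(P_{A_{k-1}}^\perp r_{k-1})\le3\alpha.$$

Then (8) yields $\|\Delta_kf\|\le4\alpha u_k/\epsilon_j$, so

$$\|h_k\|^2\le192\,\alpha\tau^2u_k\quad\text{on }E_{k-1}.\tag{10}$$

**Step 3: all rounds at once.** Since $1-\mu=12\alpha$, the assumption $\epsilon_j\ge\psi(d_j)$ implies

$$\tau^4\le\frac{\alpha^3}{156\,d_jL},\qquad\tau^2\le\frac{\alpha^2}{416\,L}.\tag{11}$$

Define

$$M_k=\sum_{l=1}^k\zeta_l\mathbf 1_{E_{l-1}},\qquad V_k=\big(72\tau^4d_j+192\alpha\tau^2\big)\sum_{l=1}^ku_l,\qquad t=\frac L\alpha.$$

By (4) and (11),

$$V_K\le78\,\tau^4d_j/\alpha+208\,\tau^2\le\alpha^2/L.$$

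By (9), (11) and $u_k\le1$, we have $t\|H_k\|\le1/4$. Apply Lemma 4 conditionally on $\mathcal F_{k-1}$, using (9), (10) and $u_k^2\le u_k$. It shows that both processes $\exp(\pm tM_k-t^2V_k)$ are supermartingales starting at 1. The maximal inequality for nonnegative supermartingales gives

$$\mathbb P\Big(\max_{k\le K}|M_k|>2\alpha\Big)\le2\exp(-2\alpha t+t^2V_K)\le2e^{-L}.$$

**Step 4: conclusion.** With probability at least $1-(2J+1)e^{-L}\ge1-\eta$, inequality (6) holds and $\max_k|M_k|\le2\alpha$ for every group $j$. Work on this event.

Round 0 is accurate by (6). If rounds $0,\dots,k-1$ are accurate, then the sum in (7) equals $M_k$, so round $k$ is accurate too. Hence all rounds are accurate, and Theorem 1 gives (C1) and (C2).

With equal precisions, (5) shows that at most half of the missed groups have norm at least $\sqrt{18}\,\epsilon/\rho$. This gives (C4).

Each of the $d_S$ coordinates of $X_S^+y-\bar\beta_S=X_S^+\nu$ is centered Gaussian with variance at most $\sigma^2/\rho$. A union bound gives (C3) outside a further event of probability at most $\eta$. $\square$

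## 4 Lower Bounds

### 4.1 Arbitrary procedures

For fixed $\rho$ and $\mu$, the order in Theorem 3 cannot be improved. This is essentially known from the orthogonal case [4, 7]. We include a short proof that applies to every design.

**Proposition 1.** *Let all groups have size $q$. Fix a set $S_0$ of $m-1$ groups, suppose that $N=J-m+1\ge16$, and let*

$$b=\frac\sigma{30}\max\big\{(q\ln N)^{1/4},\sqrt{\ln N}\big\}.$$

*For every procedure, possibly randomized, there is a $\bar\beta$ with support $S=S_0\cup\{j\}$, $j\notin S_0$, and $\min_{i\in S}\|\bar\beta_i\|\ge b$, for which the procedure returns $S$ with probability less than $1/2$.*

For mutually orthogonal groups, all these supports have $\mu_X(S)=0$ and $\rho=1$.

*Proof of Proposition 1.* Give the groups of $S_0$ fixed coefficients of norm $b$, and subtract their contribution from $y$. Let $x=(\ln N)/q$ and $\gamma=\frac14\max\{x,\sqrt x\}$. Choose $j\notin S_0$ uniformly and $\bar\beta_j\sim N(0,\gamma\sigma^2I_q)$.

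Given $j$, the observation has law $N(0,\sigma^2(I+\gamma X_jX_j^*))$. Its Kullback–Leibler divergence from $N(0,\sigma^2I)$ is

$$\frac q2\big(\gamma-\ln(1+\gamma)\big)\le\frac q2\min\{\gamma,\gamma^2\}\le\frac{\ln N}8.$$

By Fano's inequality, $j$ is identified with probability at most $\frac18+\frac{\ln2}{\ln N}\le\frac38$.

On the other hand, $b^2\le\gamma\sigma^2q/200$, and Chernoff's bound gives $\mathbb P(\chi_q^2\le q/200)\le(e/200)^{q/2}<\frac18$. So $\|\bar\beta_j\|\ge b$ with probability above $\frac78$. A procedure succeeding with probability at least $\frac12$ for every such $\bar\beta$ would succeed overall with probability above $\frac7{16}$, a contradiction. $\square$

### 4.2 Group-OMP and the Group Lasso

A sharper analysis of these two methods could not give Theorem 3. Both need order $\sigma\sqrt q$, even on a well-conditioned design with three groups of equal size.

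**Proposition 2.** *For each $q$ there is a problem with three groups of size $q$, $\mu_X(S)=0$, $\rho=1/2$ and $\min_{j\in S}\|\bar\beta_j\|=\sigma\sqrt q/10$, with the following property. With probability tending to 1 as $q\to\infty$, no iterate of Group-OMP has support $S$, and for no $\lambda\ge0$ does the minimizer of $\frac12\|y-X\beta\|^2+\lambda\sum_j\|\beta_j\|$ have support $S$.*

*Proof of Proposition 2.* Rescale so that $\sigma\sqrt q=1$. Split $I_{3q}$ into column blocks $F_1,F_2,F_3$, and let $\nu_i=F_i^*\nu$. For a unit vector $v\in\mathbb R^q$, set

$$X_1=F_1,\quad X_2=\tfrac12F_1+\tfrac{\sqrt3}2F_2,\quad X_3=F_3,\qquad\bar\beta=(1.05v,\,-0.1v,\,0).$$

Then $S=\{1,2\}$, $\mu_X(S)=0$ and $\rho=1/2$. Put

$$z=X_1^*y=v+\nu_1,\qquad w=X_2^*P_{\{1\}}^\perp y=-\tfrac3{40}v+\tfrac{\sqrt3}2\nu_2,\qquad\theta=z/\|z\|.$$

By the law of large numbers, with probability tending to 1,

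$$\|z\|>1.4,\qquad\|w\|^2<0.76,\qquad\langle w,\theta\rangle<-0.05,\qquad0.99<\|\nu_3\|<1.01.$$

On this event, every $\lambda\ge0.99$ satisfies

$$\|w+\tfrac\lambda2\theta\|^2<0.76-0.05\lambda+\lambda^2/4<\lambda^2.\tag{12}$$

Taking $\lambda=\|z\|$ in (12) gives $\|X_2^*y\|=\|w+z/2\|<\|z\|$. Also $\|X_3^*y\|=\|\nu_3\|<\|z\|$. So Group-OMP selects group 1 first. It then selects the bad group 3, because $\|w\|<\|\nu_3\|$.

The Group Lasso minimizer is unique, since $X$ is invertible. There are three cases.

**Case 1:** $\lambda<\|\nu_3\|$. Group 3 is orthogonal to the others and is therefore active.

**Case 2:** $\|\nu_3\|\le\lambda\le\|z\|$. The vector $(z-\lambda\theta,0,0)$ has residual correlations $\lambda\theta$, $w+\frac\lambda2\theta$ and $\nu_3$. By (12) it satisfies the optimality conditions, so group 2 is inactive.

**Case 3:** $\lambda>\|z\|$. The minimizer is zero. $\square$

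On this design, Theorem 3 needs norms of order only $\sigma q^{1/4}$ for fixed $\eta$.

## 5 Concluding Remarks

Under the exact recovery condition, correlated groups can be selected in polynomial time at the same signal strength as orthogonal ones, up to a factor depending only on $\rho$ and $\mu$. We do not claim that the powers of $\rho$ and $1-\mu$ in (2) are optimal. The numerical constants are large, and the procedure has not been tested on data.

Group-CP uses the Gaussian noise model of [10] together with the value of $\sigma$, whereas an upper bound on $\sigma$ suffices for Group-OMP. An upper bound alone cannot give the improved rate. For $X=I$, the model with $\bar\beta=0$ and noise variance $\sigma^2$ produces the same law of $y$ as the model with $\bar\beta\sim N(0,\sigma^2I/2)$ and noise variance $\sigma^2/2$. In the latter, the groups have norms of order $\sigma\sqrt q$. Natural next questions are when an estimate of $\sigma$ is enough, and whether the randomization can be removed.

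## Footnotes

¹ The logarithm in the $l_\infty$ bound contains the number $d_S$ of good variables, as in (C3) and Lemma 4 of [10]. Theorem 3 of [10] prints the number of good groups in its place.

² Suppose the groups are normalized by $X_j^*X_j=nI$ and the good groups have norm at least $b$. For fixed $\rho$, $\mu$ and $\eta$, the signal condition then reads $n\gtrsim\sigma^2(\sqrt{q\ln J}+\ln J)/b^2$. The condition from (1) is $n\gtrsim\sigma^2(q+\ln J)/b^2$.
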